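# Breaking the Symmetry Barrier: Minimax Regret for Bandits with Skewed Super Heavy-Tailed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandits are learnable at rate $\tilde O(\sqrt T)$ when the noise has mean zero and finite variance. They are also learnable at this rate when the noise is symmetric and has no mean at all. We study the independent sum of the two kinds of noise: a mean-zero, possibly skewed part $\xi$, and a symmetric part $S$ with $\Pr(|S|>y)\le y^{-\alpha}$, where $0<\alpha<2$.

The sum is strictly harder than either part. If $\xi$ has $p$ moments, the minimax regret with $K$ arms is $\Theta(K^{\gamma}T^{1-\gamma})$, where $\gamma=\frac{p-1}{2p-\alpha}$. If $\xi$ is sub-Gaussian and $T\ge d^3$, the minimax regret of linear bandits is
$$\Theta\Big(d\sqrt T\,(\log T/\log\log T)^{1-\alpha/2}\Big).$$
For bounded $\xi$, we also determine the exact order for every known Student or symmetric stable law of index $\alpha<2$. Cauchy noise gives $\Theta(d\sqrt{T\log\log T})$, whereas the heavier stable laws give $\Theta(d\sqrt T)$.

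## 1 Introduction

In a stochastic bandit problem, an agent repeatedly selects an arm and observes its value corrupted by noise. The attainable regret depends on what is assumed about that noise. The classical assumption is that it has mean zero and enough moments. Finite variance already gives regret $\tilde O(\sqrt{KT})$ with $K$ arms and $T$ rounds, however skewed the noise is (Bubeck et al., 2013).

Zhong et al. (2021) showed that symmetry can replace moments. Their mean of medians estimator gives regret $\tilde O(d\sqrt T)$ in $d$-dimensional linear bandits for every symmetric noise with $\Pr(|S|>y)\le y^{-\alpha}$, including Student and stable noises without a mean. They also suggest a zero mean as an alternative to symmetry when $\alpha>1$.

The two assumptions describe different sources of randomness. A click or a sale is skewed and has light tails, while the disturbance through which it is measured may be symmetric and very heavy. When both are present, neither assumption need hold. A Bernoulli reward plus Cauchy noise has no mean, has no center of symmetry, and generally has the wrong median. This leads to the following question.

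> *What is the optimal regret when the noise is the sum of a mean-zero part and a symmetric super heavy-tailed part?*

One might expect the harder of the two parts to set the rate. We show that this is false and determine the correct rates. Our contributions are as follows.

- We analyze a *symmetrization estimator*, computed by a linear program, that needs the law of neither part. It is minimax optimal, including logarithmic factors. We also construct optimal estimators for known Student and stable noise.
- We turn these estimators into multi-armed and linear bandit algorithms without losing any logarithmic factor.
- We prove matching lower bounds. Finite-variance noise plus Cauchy noise has regret $\Theta(K^{1/3}T^{2/3})$, although each part alone allows $\tilde O(\sqrt{KT})$. Even bounded skewed noise excludes $O(\sqrt T)$ regret in general. Among known stable noises with $\alpha<2$, that rate survives exactly when $\alpha<1$.

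### 1.1 Related Works

One line of work studies mean-zero noise with a finite moment of order $1+\epsilon$ (Bubeck et al., 2013; Shao et al., 2018; Wei and Srivastava, 2021; Tajdini et al., 2025). These results do not apply to our model when $\alpha\le1$, and they give at best about $T^{1/\alpha}$ when $\alpha>1$.

A second line assumes symmetry (Zhong et al., 2021; Dorn et al., 2024). The closest relaxation is due to Puchkin et al. (2024), in stochastic optimization. They allow a noise density whose antisymmetric part has a finite second moment and whose symmetric part is no heavier than Cauchy. We need no density, allow every $\alpha\in(0,2)$, and prove lower bounds.

Our problem is also one of deconvolution. Delaigle and Hall (2016) observed that symmetric noise preserves the phase of the characteristic function, and fitted a discrete law to the empirical phase. Our first estimator adopts this idea. Our additions are the choice of frequencies and weights and the sharp analysis for the mean.

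For known noise, Butucea and Comte (2009) study linear functionals over smoothness classes. Donoho and Liu (1991) express minimax rates through a modulus of continuity, which remains to be evaluated in each problem. A change of behavior at the Cauchy law was observed for kernel density estimators by van Es and Uh (2004). Our use of extremal polynomials is in the tradition of Lepski et al. (1999). To our knowledge, the minimax rates below are new for estimation as well as for bandits.

## 2 Preliminaries

### 2.1 Notation

Fix $\alpha\in(0,2)$. The positive constants $c,C$ may change from line to line. They depend only on $\alpha$, on the moment order $p$, and on the noise law when that law is known.

We write $\varphi_Y(t)=\mathbb Ee^{itY}$, $\hat f(t)=\int e^{itx}f(x)\,dx$, and $\|Y\|_s=(\mathbb E|Y|^s)^{1/s}$ for a random variable $Y$. The projection onto $[-L,L]$ is $\mathrm{clip}_L$. We set
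$$\ell(n)=\frac{\log(n+16)}{\log\log(n+16)},\qquad\text{so that}\qquad \ell(n)^{-\ell(n)}=n^{-1+o(1)}\le Cn^{-1/2}.\tag{1}$$

### 2.2 Linear Bandits

The arm set $\mathcal X$ is a compact subset of the unit ball of $\mathbb R^d$, and $\theta$ is an unknown vector in that ball. Each pull of $x$ returns an independent copy of $\theta^\top x+\eta_x$. As with Bernoulli rewards, the law of $\eta_x$ may depend on the arm. We measure the expected pseudo-regret
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\theta^\top x-\theta^\top x_t\Big),$$
which is finite whatever the noise. In the $K$-armed problem, the arms have arbitrary values $\mu_1,\dots,\mu_K\in[-1,1]$.

### 2.3 Skewed Super Heavy-Tailed Noise

**Definition 2.1.** A noise is *skewed super heavy-tailed* if it equals $\xi+S$, where $\xi$ and $S$ are independent, $\mathbb E\xi=0$, $S$ is symmetric, and one of the following cases holds.

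| Case | Mean-zero part $\xi$ | Symmetric part $S$ | Width $w(n)$ |
|---|---|---|---|
| (a) | $\mathbb E\lvert\xi\rvert^p\le1$, with $p>1$ and $p\ge\alpha$ | unknown, $\Pr(\lvert S\rvert>y)\le y^{-\alpha}$ | $n^{1/(2p-\alpha)}$ |
| (b) | 1-sub-Gaussian | unknown, $\Pr(\lvert S\rvert>y)\le y^{-\alpha}$ | $\ell(n)$ |
| (c) | $\lvert\xi\rvert\le1$ | known $\alpha$-stable, $\alpha>1$ | $\ell(n)^{1-1/\alpha}$ |
| (d) | $\lvert\xi\rvert\le1$ | known Student, $\alpha$ degrees of freedom | $\log\log(n+16)$ |
| (e) | $\lvert\xi\rvert\le1$ | known $\alpha$-stable, $\alpha<1$ | $1$ |

The law of $\xi$ is always unknown. Known laws may have any fixed scale, and the Cauchy law is case (d) with $\alpha=1$. All our results are expressed through the rate
$$\rho(n)=\frac{w(n)^{1-\alpha/2}}{\sqrt n}.$$
In case (a), $\rho(n)=n^{-\gamma}$ with $\gamma=\frac{p-1}{2p-\alpha}$. Set $\gamma=1/4$ in the other cases. Then, for all real $n,\lambda\ge1$,
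$$\lambda^{-1/2}\rho(n)\le\rho(\lambda n)\le C\lambda^{-\gamma}\rho(n).\tag{2}$$

**Remark 2.2.** Noise of tail index $\alpha$, clipped at level $L$, has variance of order $L^{2-\alpha}$. Thus $w(n)$ measures how far into the tails an estimator must look to remove the effect of the skew.

## 3 Robust Estimators for Skewed Super Heavy-Tailed Noises

Let $X_1,\dots,X_n$ be independent copies of $X=B+S$, where $B=\mu+\xi$ and $|\mu|\le1$. We wish to estimate $\mu$.

The mean of medians is not suitable. It averages the medians of blocks of polynomial size, so by Hoeffding's inequality it converges to the median of $X$ whenever that median is unique. Let $S$ be Cauchy with a small scale. An arm with $B\sim\mathrm{Bernoulli}(1/4)$ then has median near $0$, and it is ranked below the worse arm with $B\equiv1/8$.

Clipping at level $L$ is consistent for suitable $L\to\infty$. However, its bias can be of order $L^{-\alpha}$, which forces $L$ to be a power of $n$ even when $\xi$ is bounded.

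### 3.1 The Symmetrization Estimator

If $B'$ is an independent copy of $B$, then $X-B'$ is symmetric. We therefore search for a light-tailed law whose subtraction makes the data look symmetric, and report its mean.

The parameters are an integer $L\ge1$, an order $s\in[1,L+1]$, and a number $a\ge\|B\|_s$. Let $\tau=((2-\alpha)/8)^{1/\alpha}\le 1$. For $j=1,\dots,2L$, define
$$\vartheta_j=\frac{(2j-1)\pi}{2L},\qquad t_j=\tau\sin\vartheta_j,\qquad v_j=\frac1{4L\sin^2(\vartheta_j/2)}.$$
With $M=nL$, let $\mathcal Q$ be the set of laws $Q$ on the grid $M^{-1}\mathbb Z\cap[-aM,aM]$ that satisfy $\int|y|^sQ(dy)\le a^s$. Choose $\hat Q\in\mathcal Q$ to minimize
$$F_n(Q)=\sum_{j=1}^{2L}v_j\,\Big|\frac1n\sum_{i=1}^n\int\sin\big(t_j(X_i-y)\big)\,Q(dy)\Big|,$$
and return $\hat\mu=\int y\,\hat Q(dy)$. This is a linear program of size polynomial in $n$, $L$ and $a$.

### 3.2 Theoretical Guarantees of the Symmetrization Estimator

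The weights come from the interpolation formula of Riesz (1914). It states that every trigonometric polynomial $R$ of degree at most $L$ satisfies
$$R'(0)=\sum_{j=1}^{2L}(-1)^{j-1}v_jR(\vartheta_j).$$
Taking $R(\vartheta)=\sin L\vartheta$ gives $\sum_jv_j=L$. We first show that our frequencies reproduce the identity on a window of width about $L$.

**Lemma 3.1.** Let $\psi(x)=\tau^{-1}\sum_j(-1)^{j-1}v_j\sin(t_jx)$. For $1\le s\le L+1$ and all real $x$,
$$|\psi(x)-x|\le\frac{2L}\tau\Big(\frac{e\tau|x|}L\Big)^s.$$
Moreover, $\sum_jv_j|t_j|^{\alpha/2}\le CL^{1-\alpha/2}$.

*Proof.* Let $P$ be the Taylor polynomial of the sine of order $L$. Apply Riesz's formula to $R(\vartheta)=P(\tau x\sin\vartheta)$, for which $R'(0)=\tau x$. With $u=e\tau|x|/L$, this gives
$$|\psi(x)-x|\le\frac L\tau\cdot\frac{(\tau|x|)^{L+1}}{(L+1)!}\le\frac L\tau u^{L+1}.$$
The first claim follows when $u\le1$. When $u>1$, use $|\psi(x)-x|\le L/\tau+|x|\le2Lu^s/\tau$.

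For the second claim, the terms $j$ and $2L+1-j$ are equal. For $j\le L$ we have $v_j\le L/(2j-1)^2$ and $|t_j|\le\pi j/L$. Finally, $\sum_jj^{\alpha/2-2}<\infty$ because $\alpha<2$. ∎

**Theorem 3.2.** In case (a), take $s=p$, $a=2$ and $L=\lceil\max\{p,w(n)\}\rceil$. In case (b), take $s=L=\lceil3\ell(n)\rceil$ and $a=4\sqrt L$. In both cases, $\|\hat\mu-\mu\|_2\le C\rho(n)$.

*Proof.* A centered 1-sub-Gaussian variable has $\|\xi\|_s\le3\sqrt s$, so $a\ge\|B\|_s$ in both cases. The tail condition gives
$$1-\varphi_S(t)\le\mathbb E\min\{2,t^2S^2/2\}=\int_0^{2/|t|}t^2y\Pr(|S|>y)\,dy\le\frac{4|t|^\alpha}{2-\alpha}.\tag{3}$$
In particular, $\varphi_S\ge1/2$ on $[-\tau,\tau]$.

Let $\varphi_n$ be the empirical characteristic function. From (3), the inequality $|e^{iu}-1|^2\le4|u|^\alpha$, and $\mathbb E|B|^\alpha\le C$, we obtain
$$\mathbb E|\varphi_n(t)-\varphi_X(t)|^2\le\frac1n\mathbb E|e^{itX}-1|^2\le\frac{C|t|^\alpha}n.$$
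Put $W=\sum_jv_j|\varphi_n(t_j)-\varphi_X(t_j)|$. Minkowski's inequality and Lemma 3.1 give $\|W\|_2\le CL^{1-\alpha/2}/\sqrt n$.

For a fixed law $Q$, let $B'\sim Q$ be independent of $(B,S)$, and put $D=B-B'$. Since $\varphi_S$ is real, the population version of $F_n$ is
$$F(Q)=\sum_jv_j\varphi_S(t_j)\,|\mathbb E\sin(t_jD)|.$$
We have $|F_n(Q)-F(Q)|\le W$ for every $Q$, and $F$ vanishes at the law of $B$.

Round $B$ toward zero onto the grid, replacing it by $0$ if $|B|>aM$. The resulting law $Q^*$ belongs to $\mathcal Q$. On $[-1,1]$, its characteristic function is within $1/M+2\Pr(|B|>aM)\le3/M$ of $\varphi_B$. Hence $F(Q^*)\le3/n$, and minimality gives
$$F(\hat Q)\le2W+3/n.$$

For every $Q\in\mathcal Q$ we have $|\mathbb E\psi(D)|\le2F(Q)/\tau$ and $\|D\|_s\le2a$. Lemma 3.1 therefore yields
$$\Big|\mu-\int y\,Q(dy)\Big|=|\mathbb ED|\le\frac2\tau F(Q)+\frac{2L}\tau\Big(\frac{2e\tau a}L\Big)^s.$$
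Apply this to $Q=\hat Q$. The first term has $L^2$ norm at most $C\rho(n)$. In case (a), the second term is at most $CL^{1-p}\le C\rho(n)$. In case (b), it is at most $CL^{-L/3}\le Cn^{-1/2}$, by (1). ∎

**Remark 3.3.** The theorem shows that $\mu$ is determined by the law of $X$, although the decomposition $X=B+S$ need not be unique. In case (b), $\alpha$ enters the estimator only through $\tau$. Any positive lower bound on $\alpha$ may be used there, at the cost of a constant factor.

### 3.3 Estimators for Known Student and Stable Noises

When the law of $S$ is known, higher frequencies become usable and the window can be narrower. Put $q=1$ for Student noise and $q=\alpha$ for stable noise. For some constant $b>0$,
$$\varphi_S(t)\ge ce^{-b|t|^q},\qquad|\varphi_S'(t)|\le C|t|^{\alpha-1}\quad(t\ne0).\tag{4}$$
For stable noise this is immediate from $\varphi_S(t)=e^{-|\sigma t|^\alpha}$. For Student noise, $\varphi_S(t)=\mathbb E\exp(-\sigma^2t^2/\Gamma)$ for some $\sigma>0$, where $\Gamma\sim\chi^2_\alpha$. Restricting to $\Gamma\ge|t|$ gives the first bound. The inequality $ue^{-u}\le1-e^{-u}$ gives $|t\varphi_S'(t)|\le2(1-\varphi_S(t))$, and the second bound follows as in (3).

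We use an infinite convolution of uniform laws, following Ingham (1934). Let $U_j$ be independent and uniform on $[-1,1]$, and set
$$a_j=Aj^{-1/q},\qquad Z=\sum_{j\ge1}a_jU_j,\qquad\text{where }(A/e^2)^q=2b.$$
The series converges because $q<2$. Let $Z'$ be an independent copy of $Z$, and let $\kappa$ be the density of $Z+Z'$.

**Lemma 3.4.** For every $L\ge1$ there is a function $g_L$ such that $|g_L(x)|\le C\min\{|x|,L\}$ and
$$\mathbb Eg_L(y+S)=\mathbb E\,\mathrm{clip}_L(y+Z+Z')\qquad\text{for all real }y.$$

*Proof.* We have $\varphi_Z(t)=\prod_j\sin(a_jt)/(a_jt)$. The first $J_t=\lfloor2b|t|^q\rfloor$ factors satisfy $a_j|t|\ge e^2$. Hence $|\varphi_Z(t)|\le Ce^{-4b|t|^q}$. Also $|\varphi_Z'|\le\mathbb E|Z|$.

Define the even, real, bounded function $\kappa_0$ by $\hat\kappa_0=\varphi_Z^2/\varphi_S$. By (4), $\hat\kappa_0$ is absolutely continuous and
$$|\hat\kappa_0'(t)|\le C(1+|t|^{\alpha-1})e^{-b|t|^q}.$$
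Thus $\hat\kappa_0'\in L^r$ for some $r\in(1,2]$. The Hausdorff–Young inequality gives $x\kappa_0(x)\in L^{r/(r-1)}$, and Hölder's inequality then gives $\kappa_0\in L^1$.

Take $g_L=\mathrm{clip}_L*\kappa_0$. This function is odd, $\|\kappa_0\|_1$-Lipschitz, and bounded by $L\|\kappa_0\|_1$. The identity holds because the convolution of $\kappa_0$ with the law of $S$ is $\kappa$. ∎

**Theorem 3.5.** In cases (c), (d) and (e), there is an estimator with $\|\hat\mu-\mu\|_2\le C\rho(n)$.

*Proof.* Since $|B|\le2$ and $\Pr(|S|>y)\le Cy^{-\alpha}$, we have $\mathbb Eg_L(X)^2\le CL^{2-\alpha}$. It suffices to choose $L\le Cw(n)$ so that the bias
$$\mathcal B(y)=\mathbb Eg_L(y+S)-y$$
is $O(n^{-1/2})$ uniformly on $[-2,2]$, possibly after subtracting a uniformly bounded function from $g_L$. The sample average of the resulting function is then the required estimator.

*Case (e).* Here $\sum_ja_j<\infty$. With $L=2+2\sum_ja_j$, clipping never occurs, and the bias is zero.

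*Case (d).* Let $m=\lceil A^2\log(n+1)\rceil$ and $L=4+2\sum_{j\le m}a_j\le Cw(n)$. By Hoeffding's inequality, the remainder $Z_m=\sum_{j>m}a_jU_j$ satisfies $\Pr(|Z_m|>u)\le2(n+1)^{-u^2/2}$. Hence
$$|\mathcal B(y)|\le2\,\mathbb E(|Z_m|-1)_+\le Cn^{-1/2}.$$

*Case (c).* Let $\alpha'=\alpha/(\alpha-1)$. We first bound $\varphi_Z(t+iu)$.

- For $j\le J_t$, the $j$th factor has modulus at most $e^{a_j|u|-2}$. By Young's inequality, $|u|\sum_{j\le J_t}a_j\le C|u|J_t^{1/\alpha'}\le J_t+C|u|^\alpha$.
- Every other factor has modulus at most $\exp(\min\{a_j|u|,a_j^2u^2\})$. These exponents sum to at most $C|u|^\alpha$.

Thus $|\varphi_Z(t+iu)|\le C\exp(-c|t|^\alpha+C|u|^\alpha)$. Shifting the contour in the inversion formula and optimizing over $u$ shows that $\kappa$ is entire, with
$$|\kappa(x+iy)|\le C\exp(-c|x|^{\alpha'}+C|y|^{\alpha'}).$$
Since
$$\mathcal B(z)=\int_0^\infty v\,[\kappa(L+v+z)-\kappa(L+v-z)]\,dv,$$
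the bias is entire. For some constant $c_0>0$, it satisfies $|\mathcal B(z)|\le Ce^{-cL^{\alpha'}}$ on $|z|\le c_0L$.

Set $N=\lceil\alpha'\ell(n)\rceil$, $h=N^{-1/\alpha'}/4$, and $L=\Lambda/h$, where $\Lambda\ge\pi/(2c_0)$ is a large constant. Then $L\le Cw(n)$. Because $|\arcsin z|\le\pi/2$ on the unit disc, we can expand
$$\mathcal B(\arcsin(z)/h)=\sum_{j\ge0}G_jz^j,\qquad|G_j|\le Ce^{-c\Lambda^{\alpha'}N}.$$
For $|y|\le2$, it follows from (1) that
$$\Big|\mathcal B(y)-\sum_{j\le N}G_j\sin^j(hy)\Big|\le C(2h)^N\le Cn^{-1/2}.$$

The truncated sum is a trigonometric polynomial with frequencies at most $Nh\le N^{1/\alpha}$. Divide each of its Fourier coefficients by $\varphi_S$ at the corresponding frequency. This gives a function $g^*$ such that $\mathbb Eg^*(y+S)$ equals the truncated sum. For large enough $\Lambda$,
$$\sup|g^*|\le C(N+1)\exp(\sigma^\alpha N-c\Lambda^{\alpha'}N)\le C.$$
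The function $g_L-g^*$ therefore has the required bias and variance. ∎

## 4 Generic Algorithmic Framework for Skewed Super Heavy-Tailed Bandits

### 4.1 Two Generic Bandit Algorithms

The bias of our estimators can be as large as their standard deviation, so we recompute them on growing batches instead of averaging fixed batches. The algorithms are variants of MOSS (Audibert and Bubeck, 2009) and phased elimination (Lattimore and Szepesvári, 2020).

Fix an integer $r\ge\max\{4,2/\gamma\}$. The subroutine $\mathrm{Est}(x,k)$ runs the appropriate estimator $2r+1$ times, each time on $16^k$ fresh pulls of $x$, and returns the median. By Chebyshev's inequality, its error exceeds $u$ with probability at most $C(\rho(16^k)/u)^{2r+2}$. The $L^r$ norm of the error is therefore at most $C\rho(16^k)$.

For $K$ arms, let $m=16^J$ be the largest power of 16 not exceeding $T/K$, and set $\zeta=\rho(m)$. For linear bandits, use $T/d$ instead and set $\zeta=\sqrt d\,\rho(m)$. Put $\delta_k=8^{(J-k)_+}\zeta$. Both algorithms stop after $T$ pulls.

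**Algorithm 1 ($K$ arms).**

1. Put each arm $i$ at level $0$, and compute $y_{i,0}=\mathrm{Est}(i,0)$.
2. Select the arm with the largest index $y_{i,k}+\delta_k$, where $k$ is its current level.
3. Raise its level, compute $y_{i,k+1}=\mathrm{Est}(i,k+1)$, and return to step 2.

**Algorithm 2 (linear bandits).** Start with $\mathcal X_0=\mathcal X$. For $k=0,\dots,J$:

1. Choose $x_1,\dots,x_{2d}\in\mathcal X_k$ to maximize the determinant of $\Sigma=\sum_ix_ix_i^\top$ on the span of $\mathcal X_k$. Repetitions are allowed.
2. Compute $\hat\theta=\Sigma^{-1}\sum_ix_i\,\mathrm{Est}(x_i,k)$, with the inverse taken on that span.
3. Set $\mathcal X_{k+1}=\{x\in\mathcal X_k:\hat\theta^\top x\ge\max_{x'\in\mathcal X_k}\hat\theta^\top x'-2\delta_k\}$.

After the last phase, play any arm of $\mathcal X_{J+1}$.

### 4.2 Theoretical Guarantees

**Theorem 4.1 (Regret Minimization).** In each of the cases (a)–(e), Algorithm 1 has regret at most $CT\rho(T/K)$ for $T\ge K$. Algorithm 2 has regret at most $C\sqrt d\,T\rho(T/d)$ for $T\ge d$.

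*Proof.* By (2), it suffices to prove the bound $CT\zeta$. Level $0$ costs at most $CK$ or $Cd$, which is within this bound.

Suppose that $e_k\ge0$ satisfies $\|e_k\|_r\le C\zeta\rho(16^k)/\rho(m)$, and write $\bar e_k=e_k1_{\{e_k>\delta_k\}}$. For $k\le J$, (2) gives $\|e_k\|_4\le C4^{J-k}\zeta\le C\delta_k$. Using $\bar e_k\le e_k^4/\delta_k^3$ for $k\le J$, and $\bar e_k\le e_k^r/\zeta^{r-1}$ for $k>J$, we obtain
$$\mathbb E\bar e_k\le C2^{-(J-k)}\zeta\quad(k\le J),\qquad\mathbb E\bar e_k\le C16^{-2(k-J)}\zeta\quad(k>J).\tag{5}$$

*Algorithm 1.* Generate all $y_{i,k}$ in advance, and let $e_{i,k}=|y_{i,k}-\mu_i|$. Fix an optimal arm $i^*$, and let $Y=\sum_k\bar e_{i^*,k}$. Then $\mathbb EY\le C\zeta$, and the index of $i^*$ is always at least $\mu_{i^*}-Y$.

An arm $i$ selected at level $k$ thus has gap at most $Y+2\delta_k+\bar e_{i,k}$. It is selected at most once at that level, and the selection uses at most $C16^k$ pulls. Charge the term $Y$, and the term $2\delta_k=2\zeta$ for $k>J$, to all $T$ rounds. This costs at most $CT\zeta$ in expectation. By (5), the remaining terms contribute at most
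$$CKm\zeta\Big(\sum_{k\le J}2^{-(J-k)}+\sum_{k>J}16^{-(k-J)}\Big)\le CT\zeta.$$

*Algorithm 2.* We recall the exchange argument for volumetric spanners (Bhaskara et al., 2023). Let $x\in\mathcal X_k$ and $u=x^\top\Sigma^{-1}x$, and let $d'\le d$ be the dimension of the span. Replacing $x_i$ by $x$ multiplies the determinant by
$$(1-x_i^\top\Sigma^{-1}x_i)(1+u)+(x_i^\top\Sigma^{-1}x)^2,$$
which is at most 1 by maximality. Summing over $i$ gives $(2d-d')(1+u)+u\le2d$, so $u\le1$.

Consequently, $e_k=\sup_{x\in\mathcal X_k}|(\hat\theta-\theta)^\top x|$ is at most the Euclidean norm of the $2d$ estimation errors. Hence $\|e_k\|_r\le C\sqrt d\,\rho(16^k)$, and (5) applies.

If $e_k\le\delta_k$, the best arm of $\mathcal X_k$ survives. Otherwise the empirically best arm survives, and it is worse by at most $2e_k$. Every arm in $\mathcal X_{k+1}$ therefore has gap at most
$$2\sum_{j\le J}\bar e_j+2\delta_k+2e_k.$$
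The stage following phase $k$ lasts at most $CT16^{-(J-k)}$ rounds. The expected regret is thus at most $CT\zeta\sum_{k\le J}2^{-(J-k)}\le CT\zeta$. ∎

## 5 Lower Bounds

### 5.1 Reduction to a One-Parameter Family

Fix a law of $S$. An *$(\varepsilon,V)$-family*, with $\varepsilon\le1$, is a collection of admissible reward laws $P_\mu$ of value $\mu\in[-\varepsilon,\varepsilon]$ such that
$$\mathrm{KL}(P_\mu\|P_{\mu'})\le(\mu-\mu')^2/V.$$
The next lemma collects the standard testing arguments (see Lattimore and Szepesvári, 2020).

**Lemma 5.1.** Given such a family, let $\delta(n)=\min\{\varepsilon,\sqrt{V/(8n)}\}$. The worst-case root mean squared error from $n$ samples is at least $\delta(n)/2$. The worst-case regret is at least $T\delta(T/K)/4$ with $K\ge2$ arms, and at least $T\delta(T/d^2)/2$ for linear bandits.

*Proof.* For estimation, take $\delta=\delta(n)$. By Pinsker's inequality, $P_\delta^{\otimes n}$ and $P_{-\delta}^{\otimes n}$ are within $1/2$ in total variation. The two expected absolute errors therefore sum to at least $\delta$.

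For $K$ arms, take $\delta=\delta(T/K)$. Compare the instance in which all arms have law $P_0$ with the instance in which arm $i$ is changed to $P_\delta$. By the chain rule and the inequalities of Pinsker and Jensen, the expected number of pulls of the changed arm, averaged over $i$, is at most
$$T/K+T\sqrt{T\delta^2/(2KV)}\le3T/4.$$
Every other pull costs $\delta$.

For linear bandits, take $\delta=\delta(T/d^2)$, $\mathcal X=\{\pm d^{-1/2}\}^d$, and $\theta$ uniform on $\delta\mathcal X$. Arm $x$ has law $P_{\theta^\top x}$. Flipping one coordinate of $\theta$ changes each value by $2\delta/d$, so the divergence between the two histories is at most $1/2$. In each round, each coordinate therefore has the wrong sign with probability at least $1/4$. Each wrong sign costs $2\delta/d$. ∎

### 5.2 Hiding the Mean in the Tails

Let $\omega(x)=(1+|x|)^{1+\alpha}$ and $\|h\|_\omega^2=\int h^2\omega$. We have $\sqrt{\omega(x+y)}\le C\sqrt{\omega(x)}+C\sqrt{\omega(y)}$, and $\|h\|_1\le C\|h\|_\omega$ by the Cauchy–Schwarz inequality. Young's convolution inequality then gives
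$$\|h*g\|_\omega\le C\|h\|_\omega\|g\|_\omega.\tag{6}$$
We use noise densities $f$ with $f\ge c/\omega$ and $\|f\|_\omega<\infty$. Student and stable densities have both properties.

The next lemma is the main step. It constructs a perturbation supported on $[-\frac12,\frac12]$ that, after convolution with the noise, is as hard to detect as one spread over a window of width $L$.

**Lemma 5.2.** Suppose that $\hat f=H\hat g$, where $\|g\|_\omega<\infty$. Assume that $H$ is real, even and $C^2$, that $H(0)=1$, and that $H,H',H''$ are bounded.

Let $R$ be an odd real polynomial of degree at most $N$ whose coefficients have absolute sum at most $3^N$. Suppose that $L=R'(0)\ge1$ and
$$|R(z)|^2\,|H^{(j)}(t)|\le C\qquad(t\in\mathbb R,\ z\in\mathbb C,\ |z-t|\le1/L,\ j=0,1,2).\tag{7}$$
Then there is an $(\varepsilon,V)$-family with $|\xi|\le1$, $\varepsilon=(12N)^{-2N}$ and $V=cL^{2-\alpha}$.

*Proof.* Let
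$$P(z)=\frac{R(z)^2}{L^2z}=\sum_kp_kz^k.$$
This is an odd polynomial of degree less than $2N$, with $P'(0)=1$ and $\sum_k|p_k|\le9^N$.

By (7) at $t=0$ and the maximum principle, $|P|\le C/L$ on $|z|\le1/L$. Now let $|z-t|\le1/(4L)$. If $|t|\le1/(2L)$, the preceding bound applies at $z$. Otherwise $|z|\ge|t|/2$, and we use (7). In both cases,
$$|P(z)H^{(j)}(t)|\le\frac C{L(1+L|t|)}.$$
Cauchy's estimates and the product rule give $|(PH)^{(j)}(t)|\le CL^{j-1}/(1+L|t|)$ for $j=0,1,2$.

Define the real function $h$ by $\hat h=iPH$. Plancherel's identity gives $\int h^2\le CL^{-3}$ and $\int x^4h^2\le CL$. Since $\omega(x)\le CL^{1+\alpha}(1+x^4/L^4)$, we obtain
$$\|h\|_\omega^2\le CL^{\alpha-2}.\tag{8}$$

Let $\beta$ be the law of a sum of $2N$ independent uniform variables on $[-\frac1{4N},\frac1{4N}]$. For $k\le2N$, its derivative $\beta^{(k)}$ is a signed measure of total variation at most $(4N)^k$. Put
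$$\Delta=\sum_{k\text{ odd}}i^{k+1}p_k\,\beta^{(k)}.$$
This is a real, odd signed measure on $[-\frac12,\frac12]$, with $\hat\Delta=iP\hat\beta$. Its first moment is $P'(0)=1$. Its total variation $\|\Delta\|$ is at most $9^N(4N)^{2N}=1/\varepsilon$.

For $|\mu|\le\varepsilon$, it follows that
$$Q_\mu=|\Delta|/\|\Delta\|+\mu\Delta$$
is a probability law on $[-\frac12,\frac12]$ with mean $\mu$. In particular, its centered version is bounded by 1.

Let $P_\mu=Q_\mu*f$. Its density is at least $c/\omega$. Also $\Delta*f=h*\beta*g$, and convolution with $\beta$ increases $\|\cdot\|_\omega$ by at most a constant factor. Bounding KL by $\chi^2$ and using (6) and (8), we conclude that
$$\mathrm{KL}(P_\mu\|P_{\mu'})\le C(\mu-\mu')^2\|\Delta*f\|_\omega^2\le C(\mu-\mu')^2L^{\alpha-2}.\qquad∎$$

### 5.3 Minimax Rates

**Theorem 5.3.** In each of the cases (a)–(e):

1. The minimax root mean squared error from $n$ samples is $\Theta(\rho(n))$.
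2. For $T\ge K\ge2$, the minimax regret with $K$ arms is $\Theta(T\rho(T/K))$.
3. For $T\ge d^2$, the minimax regret of linear bandits, in the worst case over arm sets, lies between $cT\rho(T/d^2)$ and $C\sqrt d\,T\rho(T/d)$.

The lower bounds hold with one fixed law of $S$ that is known to the learner. In case (b), they hold even with $|\xi|\le1$.

*Proof.* The upper bounds are Theorems 3.2, 3.5 and 4.1. By Lemma 5.1, it remains to construct, for each real $n\ge1$, a family with $\delta(n)\ge c\rho(n)$. We first verify the hypotheses of Lemma 5.2 in three of the cases.

*Case (b).* Choose an even Schwartz probability density whose Fourier transform has compact support. For example, normalize the square of the Fourier transform of a real, even, smooth bump. Convolve it with the density proportional to $1/\omega$, and rescale so that $\Pr(|S|>y)\le y^{-\alpha}$.

The resulting density satisfies $f\ge c/\omega$ and $\hat f=H\hat g$, where $\|g\|_\omega<\infty$ and $H$ is smooth and supported in $[-A_0/4,A_0/4]$ for some $A_0\ge4$. For odd $N\ge A_0$, take
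$$R(z)=\sin\big(N\arcsin(z/A_0)\big),\qquad L=N/A_0.$$
Up to sign, this is the Chebyshev polynomial of degree $N$ evaluated at $z/A_0$. The three-term recurrence gives the coefficient bound. If $t$ is in the support of $H$ and $|z-t|\le1/L$, then $|z/A_0|\le1/2$. Hence $|\operatorname{Im}(N\arcsin(z/A_0))|\le2$ and $|R(z)|\le e^2$, which proves (7).

*Cases (c) and (d).* We first factor $\hat f=H\hat g$ so that
$$|H^{(j)}(t)|\le Ce^{-b_0|t|^q}\qquad(j=0,1,2)$$
for some $b_0>0$, where $q$ is as in Section 3.3.

For Student noise, $f(x)\propto(x^2+4b_0^2)^{-(1+\alpha)/2}$ for some $b_0>0$. Take $g(x)=\operatorname{Re}f(x+ib_0)$. Then $|g|\le C/\omega$, and a contour shift gives $H(t)=1/\cosh(b_0t)$.

For stable noise with $\alpha>1$, take
$$H(t)=\exp\Big(\frac{\sigma^\alpha}2\big(1-(1+t^2)^{\alpha/2}\big)\Big).$$
The function $\hat g=\hat f/H$ has an absolutely continuous derivative, and both $\hat g$ and $\hat g''$ are integrable. Thus $|g(x)|\le C/(1+x^2)$, which gives $\|g\|_\omega<\infty$ because $\alpha<2$.

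For a small constant $\lambda\in(0,1]$, define
$$E(z)=\prod_{j=1}^N(1+i\lambda j^{-1/q}z),\qquad R(z)=\frac{E(z)-E(-z)}{2i},\qquad L=\lambda\sum_{j=1}^Nj^{-1/q}.$$
The polynomial $R$ is real and odd, $R'(0)=L$, and its coefficients have absolute sum at most $2^N$. For real $t$ and $u>0$, we have $|1\pm iuz|\le|1+iut|(1+u|z-t|)$. Hence $|R(z)|\le e|E(t)|$ whenever $|z-t|\le1/L$. Moreover,
$$\log|E(t)|^2\le\int_0^\infty\log(1+\lambda^2t^2u^{-2/q})\,du=C|\lambda t|^q.$$
Choosing $\lambda$ with $C\lambda^q\le b_0$ proves (7). Here $L=\Theta(N^{1-1/\alpha})$ in case (c), and $L=\Theta(\log N)$ in case (d).

*Choice of $N$ in cases (b)–(d).* For large $n$, let $N$ be the largest odd integer with $(12N)^{2N}\le n^{1/4}$. Then $N=\Theta(\ell(n))$, so $L=\Theta(w(n))$ in all three cases. Lemma 5.2 gives $\varepsilon\ge n^{-1/4}$ and $\sqrt{V/n}\ge c\rho(n)$. Thus $\delta(n)\ge c\rho(n)$. For bounded $n$, any fixed admissible $N$ suffices.

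*Case (e).* Let $Q_\mu$ be the law on $\{\pm1/2\}$ with mean $\mu$, and let $P_\mu=Q_\mu*f$. The $\chi^2$ bound used above gives a $(1/2,c)$-family.

*Case (a).* Take $f$ as in case (b). Let $L=w(n)$ and $\pi_0=(4L)^{-p}$, and let $u_\pm$ be the uniform densities on $\pm[L,2L]$. For $|\mu|\le\varepsilon=3\pi_0L/2$, define
$$Q_\mu=(1-\pi_0)\delta_0+\frac{\pi_0}2(u_++u_-)+\frac\mu{3L}(u_+-u_-).$$
Here $\delta_0$ is the point mass at zero. A variable $B\sim Q_\mu$ has mean $\mu$ and $\|B\|_p\le1/2$, so $\|B-\mu\|_p\le1$.

We have $Q_\mu*f\ge3f/4\ge c/\omega$ and $\|u_\pm\|_\omega^2\le CL^\alpha$. By (6) and the $\chi^2$ bound, these laws form a family with $V=cL^{2-\alpha}$. Both $\varepsilon$ and $\sqrt{V/n}$ are of order $\rho(n)$. ∎

The argument for case (a) uses only $f\ge c/\omega$ and $\|f\|_\omega<\infty$. It therefore also applies to every Student or stable noise of index $\alpha$. Taking $p=2$ and $\alpha=1$ gives the rate $K^{1/3}T^{2/3}$ stated in the introduction.

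**Corollary 5.4.** For $T\ge\max\{d^3,16\}$, the minimax regret of linear bandits has the following order.

| Noise | Minimax regret |
|---|---|
| sub-Gaussian + unknown symmetric of tail index $\alpha$ | $d\sqrt T\,(\log T/\log\log T)^{1-\alpha/2}$ |
| bounded + known stable, $1<\alpha<2$ | $d\sqrt T\,(\log T/\log\log T)^{(1-1/\alpha)(1-\alpha/2)}$ |
| bounded + known Student, including Cauchy | $d\sqrt T\,(\log\log T)^{1-\alpha/2}$ |
| bounded + known stable, $\alpha<1$ | $d\sqrt T$ |

*Proof.* In cases (b)–(e), $w(n)=\Theta(w(T))$ for $T^{1/3}\le n\le T$. Both $T/d$ and $T/d^2$ lie in this range, so the two bounds in part 3 of Theorem 5.3 have the same order. ∎

## 6 Conclusion

We have determined the cost of adding skewed noise to symmetric super heavy-tailed noise. The value of an arm remains learnable without knowledge of either law. Relative to $\sqrt T$ regret, the cost is polynomial under any finite moment assumption on the skewed part, and it is a precise logarithmic factor under a sub-Gaussian assumption.

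For known noise, the width depends on how fast the characteristic function decays. This explains why stable laws heavier than Cauchy are easier: they erase less information at high frequencies.

Two questions remain open. In case (a), our linear bandit bounds agree in $T$ but leave a gap between $d^{2\gamma}$ and $d^{1/2+\gamma}$. We have also not optimized the dependence of the constants on $\alpha$.
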